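\documentclass[11pt,a4paper,oneside]{article}
\usepackage[top=3cm,bottom=3cm,left=2cm,right=2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem*{remark}{Remark}
\def\CER{\mathrm{CER}}
\def\dH{d_{\mathrm H}}
\def\TV{\mathrm{TV}}
\def\kl{\mathrm{kl}}
\def\E{\mathbb E}
\def\F{\mathbb F}
\def\V{\mathcal V}
\def\eps{\varepsilon}

\title{\huge Approximate recovery of an arbitrary network\\ from small unlabeled fragments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the central graph of a centered Erd\H{o}s--R\'enyi distribution on $N$ nodes, with fixed and known dispersion, when each observation shows only $t\le N/2$ randomly chosen, unlabeled nodes. The central graph is arbitrary, and the error is the fraction of misclassified node pairs under the best relabeling. For a small fixed error, the critical fragment size has order $\log^2N$. Below it no sample size suffices. Above it, and for $t\le N/\log N$, order $N^2/t^2$ fragments are necessary and sufficient, as they would be with labels. For sample sizes between $N^2$ and $N^{c\log N}$, the minimax error has order $\min\{1,\log N/\sqrt t\}$. We also show that $\log^2N$ is the order of the motif size at which subgraph counts determine every graph up to a small fixed fraction of its node pairs. The estimator is not computationally efficient.
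\end{abstract}

\section{Introduction}\label{sec:intro}
Models for multiple network data usually assume that every observation covers the same nodes and that their identities are known. In the centered Erd\H{o}s--R\'enyi (CER) model of \citet{Lun21}, the observations are noisy copies of a central graph $C$ on $N$ nodes, which may have any structure. \citet{Bar26} exploit the shared labels to infer $C$ edge by edge. They also express the expected numbers of edges, triangles and two-step paths in terms of subgraph counts of $C$. Their formulas suggest a converse question: how much of $C$ is determined by summaries of this kind? Equivalently, can $C$ be learned when each observation is an anonymous fragment, recording the ties among only $t$ randomly chosen nodes?

Earlier recovery guarantees concern random central graphs. \citet{Jos21} treat complete unlabeled copies of an Erd\H{o}s--R\'enyi graph. \citet{McG22,McG24} introduce the fragment model, with nodes retained independently and $t$ the expected size. They recover a uniformly random graph exactly from $O(N^2t^{-2}\log N)$ fragments when $t\gg\sqrt N\log N$, and show that exact recovery of an arbitrary graph can take exponentially many. The noiseless problem with unlimited data is that of reconstructing a graph from its $t$-node subgraphs \citep{Kel57}, and exact reconstruction can fail when $t$ is any fixed proportion of $N$ smaller than one \citep{Nyd92}. At the other extreme, subgraphs of bounded size determine a graph approximately in cut distance \citep{Bor08}. That distance, however, does not separate two independent random graphs, so it says little about individual edges. We consider approximate recovery of the edges of an \emph{arbitrary} graph, using the loss that underlies averages of unlabeled networks \citep{Kol20}.

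We prove two main results. The first is that two graphs with the same counts of all motifs on at most $t$ nodes differ, after relabeling, on a fraction $O(\log N/\sqrt t)$ of node pairs, whereas for $t\le c\log^2N$ they can differ on a constant fraction. The second is that the same threshold governs estimation from noisy fragments. For a small fixed error and $K\log^2N\le t\le N/\log N$, the loss of the labels increases the required sample size by only a constant factor. Moreover, $\log N/\sqrt t$ is the exact order of the minimax error for $\log^2N\le t\le N/2$ and every polynomial sample size of at least $N^2$.

\section{Sampling tools and properties}\label{sec:tools}
Let $\V=\{1,\ldots,N\}$, let $\mathcal G_\V$ be the set of simple undirected graphs on $\V$, and put $M=\binom N2$. We write $C(u,w)\in\{0,1\}$ for the entries of the symmetric adjacency matrix of $C$, and $\dH$ for the number of unordered pairs on which two graphs differ. The normalized edit distance is the pseudometric
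\[
\delta(C,C')=\min_{\sigma}\frac1{N^2}\sum_{u,w\in\V}|C(u,w)-C'(\sigma u,\sigma w)|,
\]
where $\sigma$ ranges over the permutations of $\V$. Throughout, $2\le t\le N/2$ and $N$ exceeds a sufficiently large absolute constant. Logarithms are natural, and $\TV$ denotes total variation distance.

\subsection{Fragments of a CER graph}
For $\alpha\in(0,1/2)$, a draw from $\CER(C,\alpha)$ is obtained by reversing the state of each pair of $C$ independently with probability $\alpha$. We denote its probability mass function by $p_\CER(\cdot\,;C,\alpha)$. For a tuple $x=(x_1,\ldots,x_t)$ of distinct nodes, $C[x]$ is the graph on $\{1,\ldots,t\}$ with entries $C(x_i,x_j)$.

\begin{definition}
Let $X$ be uniform among the $t$-tuples of distinct nodes. A $t$-fragment of $C$ is a random graph $G$ with $G\mid X\sim\CER(C[X],\alpha)$. The tuple $X$ is not observed. The law of the noiseless graph $C[X]$ is the $t$-deck of $C$, denoted by $Q_C$.
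\end{definition}

\noindent The next proposition connects fragments with the expected counts studied by \citet{Bar26}. All proofs are given in the appendices.

\begin{proposition}\label{prop:equiv}
For $C,C'\in\mathcal G_\V$ and $\alpha\in(0,1/2)$, the following are equivalent:
\textup{(i)} every motif on at most $t$ nodes has the same expected count under $\CER(C,\alpha)$ and $\CER(C',\alpha)$;
\textup{(ii)} every such motif has the same count in $C$ and $C'$;
\textup{(iii)} $Q_C=Q_{C'}$;
\textup{(iv)} the $t$-fragments of $C$ and $C'$ have the same law.
\end{proposition}

\subsection{A sampling lemma for the edit distance}
Our main tool says that typical samples from two distant graphs cannot be close to each other.

\begin{proposition}\label{prop:sampling}
There is an absolute constant $K_0\ge1$ with the following property. Let $C,C'\in\mathcal G_\V$ and $\log N/\sqrt t\le\gamma\le1$. There are sets $\mathcal X$ and $\mathcal Y$ of $t$-tuples, each containing $X$ with probability at least $1-e^{-t\gamma^2}$, such that
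\begin{equation}\label{eq:sampling}
\delta(C,C')\le K_0\left\{\gamma+\frac{\dH(C[x],C'[y])}{t^2}\log\frac e\gamma\right\}
\qquad\text{for all }x\in\mathcal X,\ y\in\mathcal Y.
\end{equation}
\end{proposition}

\noindent The scale $\log^2N$ arises as follows. About $\log N$ anchor nodes are needed to tell apart nodes with substantially different neighborhoods. Each anchor can be placed in $N$ ways, which leaves $\exp\{O(\log^2N)\}$ candidate correspondences between the two graphs. A correspondence may preserve edges while distorting the frequencies of the different kinds of nodes, and each sampled node then gives only a bounded amount of evidence against it.

Describing nodes by their adjacency to a few anchors is a classical device in exact and approximate isomorphism \citep{Bab80,Aro02}. The closest precedents for our argument are in isomorphism testing. There, \citet{Fis08} enumerate placements of a polylogarithmic set of anchors and compare the resulting distributions of descriptions, and \citet{Ona18} take account of distances between descriptions. A single set of anchors would give the rate $(\log^2N/t)^{1/3}$ in our proof. We reach the exponent $1/2$ by chaining over nested sets, in the spirit of \citet{Dud69}.

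\subsection{Distant graphs with similar fragments}
The scale $\log N/\sqrt t$ in Proposition~\ref{prop:sampling} cannot be improved.

\begin{proposition}\label{prop:pair}
There is an absolute constant $c>0$ such that, for every $N$ and $t$ as above, some $C,C'\in\mathcal G_\V$ satisfy
\[
\delta(C,C')\ge c\min\left\{1,\frac{\log N}{\sqrt t}\right\}
\qquad\text{and}\qquad
\TV(Q_C,Q_{C'})\le N^{-c\log N}.
\]
If $t\le c\log^2N$, they can be chosen with $Q_C=Q_{C'}$.
\end{proposition}

\noindent The two graphs are obtained by replicating the nodes of one inner-product graph with different multiplicities. The multiplicities encode a system of parity equations that is solvable locally but far from solvable globally. This principle is due to \citet{Cai92}, and \citet{ODo14} gave a robust version. Their graphs are sparse, hence close in the distance $\delta$. We use a dense graph whose nodes have well-separated neighborhoods and which still has $\exp\{\Omega(\log^2N)\}$ automorphisms. Together, the three propositions give the first main result.

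\begin{theorem}\label{thm:deck}
Let $\Delta(N,t)$ be the largest value of $\delta(C,C')$ over pairs of graphs satisfying the equivalent conditions of Proposition~\ref{prop:equiv}. Then
\[
\Delta(N,t)\le K_0\frac{\log N}{\sqrt t},
\qquad\text{and}\qquad
\Delta(N,t)\ge c\quad\text{if }t\le c\log^2N,
\]
where $K_0$ and $c>0$ are absolute constants.
\end{theorem}

\section{Estimation and minimax rates}\label{sec:estimation}
We observe $n$ independent $t$-fragments of an unknown $C\in\mathcal G_\V$. The dispersion $\alpha\in(0,1/2)$ is fixed and known. The minimax error is
\[
\eps^*(N,t,n)=\inf\Big\{\eps:\ \text{some estimator }\hat C\text{ has }\Pr\{\delta(\hat C,C)\le\eps\}\ge3/4\text{ for every }C\in\mathcal G_\V\Big\}.
\]

Proposition~\ref{prop:sampling} provides a test between any two distant graphs. Applying these tests to all $2^M$ graphs would call for order $N^2/t$ fragments. To reach $N^2/t^2$, we first shorten the list of candidates. Fix $\gamma\in[\log N/\sqrt t,1]$, put
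\begin{equation}\label{eq:tuning}
n_1=\left\lceil\frac{N^2}{t^2\gamma^2}\right\rceil,\qquad
n_2=\left\lceil\frac{n_1}{\gamma^2}\right\rceil,\qquad
q=\left\lceil\frac{\log N}{\gamma^2}\right\rceil,\qquad
B=\max\left\{1,\left\lfloor\frac{\gamma^2t}{q}\right\rfloor\right\},
\end{equation}
and split the data into batches of sizes $n_1$, $n_2$ and $n_3=n-n_1-n_2$.

\paragraph{Assembly.} For every possible assignment of node tuples to the first batch, form a graph on $\V$ by majority vote on each pair, with ties and uncovered pairs set to zero. Call the resulting list $\mathcal L_1$.

\paragraph{Compression.} From each fragment of the second batch, take the subgraphs induced by the first $B$ consecutive blocks of $q$ nodes. This gives $J=n_2B$ pieces $Y_1,\ldots,Y_J$. Consider the working Bayesian model in which $D$ is uniform on $\mathcal L_1$ and the pieces are independent $q$-fragments of $D$. Read the entries in a fixed order, piece by piece. Let $\xi_{j,e}$ be the predictive probability, given all earlier entries, that the pair $e$ is an edge of $Y_j$. With the earlier pieces fixed at their observed values, we can write
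\[
\mathbf 1\{\xi_{j,e}\ge1/2\}=\psi_{j,e}(F,R,R').
\]
Here $F$ is the part of $Y_j$ on the $q-2$ nodes outside $e$, and $R,R'\in\{0,1\}^{q-2}$ record the adjacency of the two ends of $e$ to these nodes. The list $\mathcal L_2$ consists of all $D\in\mathcal G_\V$ for which there exist $j$, $e$, $F$, vectors $(R_u)_{u\in\V}$ and a set $Z$ of $q-2$ nodes such that
\begin{equation}\label{eq:list}
D(u,w)=\psi_{j,e}(F,R_u,R_w)\qquad\text{for all }u<w\text{ outside }Z.
\end{equation}

\paragraph{Selection.} Call $D,D'\in\mathcal L_2$ rivals if $\delta(D,D')>K_*\gamma$, where $K_*$ is a large constant depending on $\alpha$. For each unordered pair of rivals, fix sets $\mathcal X,\mathcal Y$ from Proposition~\ref{prop:sampling}, and put $\mathcal S=\{D[x]:x\in\mathcal X\}$ and $\mathcal S'=\{D'[y]:y\in\mathcal Y\}$. A fragment of the third batch votes for $D$ if it is strictly closer in Hamming distance to $\mathcal S$ than to $\mathcal S'$, and for $D'$ if the reverse holds. The estimator $\hat C$ is any member of $\mathcal L_2$ that receives more than $n_3/2$ votes against each of its rivals. If there is none, $\hat C$ is arbitrary.

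\medskip
\noindent The compression step relies on the standard bound for the cumulative loss of a Bayesian mixture \citep[see][]{Yan99}. The selection step is a tournament of robust tests, as in \citet{Bir06}.

\begin{theorem}\label{thm:upper}
For every $\alpha\in(0,1/2)$ there is a constant $K\ge1$ such that, if
\[
K\frac{\log N}{\sqrt t}\le\eps\le1
\qquad\text{and}\qquad
n\ge\frac K{\eps^4}\left(\frac{N^2}{t^2}+\frac{N\log N}{t}\right),
\]
then the estimator above, with $\gamma$ a suitable constant multiple of $\eps$, satisfies $\Pr\{\delta(\hat C,C)\le\eps\}\ge3/4$ for every $C\in\mathcal G_\V$.
\end{theorem}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ such that the following hold for every $\alpha\in(0,1/2)$, and also for noiseless fragments.

\noindent\textup{(a)} If $t\le c\log^2N$, then $\eps^*(N,t,n)\ge c$ for every $n$.

\noindent\textup{(b)} If $n\le N^{c\log N}$, then $\eps^*(N,t,n)\ge c\min\{1,\log N/\sqrt t\}$.

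\noindent\textup{(c)} If $n\le cN^2/t^2$, then $\eps^*(N,t,n)\ge c$, even when the sampled tuples are revealed.
\end{theorem}

\noindent The two theorems match in the following senses, where $\asymp$ denotes equality up to constant factors.

\begin{corollary}\label{cor:main}
Fix $\alpha\in(0,1/2)$, and let $c$ be as in Theorem~\ref{thm:lower}.

\noindent\textup{(a)} If $N^2\le n\le N^{c\log N}$, then, with constants depending only on $\alpha$,
\[
\eps^*(N,t,n)\asymp\min\left\{1,\frac{\log N}{\sqrt t}\right\}.
\]

\noindent\textup{(b)} Fix $\eps\in(0,c)$, and let $n^*$ be the least $n$ with $\eps^*(N,t,n)\le\eps$. Then
\[
n^*=\infty\quad\text{if }t\le c\log^2N,
\qquad
n^*\asymp\frac{N^2}{t^2}\quad\text{if }K'\log^2N\le t\le\frac N{\log N},
\]
where $K'$ and the implied constants depend only on $\alpha$ and $\eps$.
\end{corollary}

\noindent At the sample size in part (b), a typical node pair is observed a bounded number of times. When $t$ is polylogarithmic, two given fragments almost never share a node. Even so, most entries of the adjacency matrix are recovered, whatever the structure of the central graph.

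\begin{remark}
These results concern statistical limits, and the estimator relies on exhaustive search. For $N/\log N<t\le N/2$, our bounds on $n^*$ differ by a factor of order at most $\log N$. For $t\gg\log^2N$ and unlimited data, we do not determine whether the error can be of smaller order than $\log N/\sqrt t$.
\end{remark}

\clearpage
\begin{center}{\huge\bf Appendices}\end{center}

Appendix~\ref{app:sampling} proves Propositions~\ref{prop:equiv} and~\ref{prop:sampling}, Appendix~\ref{app:pair} proves Proposition~\ref{prop:pair} and Theorem~\ref{thm:deck}, and Appendix~\ref{app:estimation} treats estimation. We write $a\lesssim b$ when $a$ is at most a constant times $b$. The constant is absolute in the first two appendices and may depend on $\alpha$ in the third.

Two nonnegative numbers are called \emph{$\eta$-comparable} if each is at most twice the other plus $\eta$. Let $g$ be a function from a finite set to $[0,1]$, with mean $\bar g$, and let $\hat g$ be its average over $k$ uniform draws, with or without replacement. Then
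\begin{equation}\label{eq:conc}
\Pr\{\pm(\hat g-\bar g)>\eta\}\le e^{-2k\eta^2},
\qquad
\Pr\{\hat g\text{ and }\bar g\text{ are not }\eta\text{-comparable}\}\le2e^{-k\eta/2}.
\end{equation}
The first bound is Hoeffding's inequality. The second follows from Markov's inequality, since $\E e^{k\hat g}\le e^{2k\bar g}$ and $\E e^{-k\hat g}\le e^{-k\bar g/2}$. Both hold without replacement because a convex function of the sum then has no larger expectation than under sampling with replacement \citep[Theorem~4]{Hoe63}.

\appendix

\section{Fragments and the sampling lemma: proofs}\label{app:sampling}

\begin{proof}[Proof of Proposition~\ref{prop:equiv}]
For a graph $H$ on $\{1,\ldots,t\}$, identified with its edge set, let $\lambda_H(C)=\Pr(H\subseteq C[X])$. Up to a factor depending only on $H$ and $N$, this is the number of copies of $H$ in $C$. Smaller motifs are covered by adding isolated nodes. If $\tilde G\sim\CER(C,\alpha)$ and $G$ is a $t$-fragment of $C$, then
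\[
\E\lambda_H(\tilde G)=\Pr(H\subseteq G)=\sum_{F\subseteq H}\alpha^{|H|-|F|}(1-2\alpha)^{|F|}\lambda_F(C).
\]
This system is triangular with nonzero diagonal, so (i) and (ii) are equivalent. By inclusion--exclusion, the law of a random graph is determined by the probabilities with which it contains each $H$. Hence (ii) is equivalent to (iii), and (i) to (iv).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sampling}]
Regard $C'$ as a graph on a disjoint copy $\V'$ of $\V$, and let $\mu$ and $\nu$ be the uniform laws on $\V$ and $\V'$. For tuples $x$ and $y$, write $\mu_x$ and $\nu_y$ for the empirical laws. We write $\mu f$ for the mean of $f$ under $\mu$. Let $S\ge0$ be the least integer with $2^{-S}\le\gamma$, and put
\[
\gamma_s=2^{-s},\qquad k_s=2^s\lceil16\log N\rceil,\qquad s=0,\ldots,S.
\]
Then $2^S\le2/\gamma$ and $S+1\le2\log(e/\gamma)$.

\medskip\noindent\emph{Step 1: the typical sets.}
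An anchor list is a sequence $\mathbf a=((a_1,b_1),\ldots,(a_k,b_k))$ in $\V\times\V'$. It assigns the profile $(C(u,a_j))_{j\le k}$ to $u\in\V$, and the profile $(C'(v,b_j))_{j\le k}$ to $v\in\V'$. Let $d_{\mathbf a}$ be the pseudometric on $\V\cup\V'$ given by the fraction of coordinates in which two profiles differ.

For each $s$ and each list $\mathbf a$ of length $k_s$, fix a maximizer $f_{\mathbf a}$ in
\[
\beta(\mathbf a)=\max\big\{\mu f-\nu f:\ f\text{ is 1-Lipschitz for }d_{\mathbf a}\text{ and }|f|\le\gamma_s\big\}.
\]
For each list of length $k_S$, also fix a bijection $\sigma_{\mathbf a}:\V\to\V'$ minimizing $\sum_ud_{\mathbf a}(u,\sigma_{\mathbf a}u)$, and define on $\V$
\[
h_{\mathbf a}(w)=d_{\mathbf a}(w,\sigma_{\mathbf a}w),
\qquad
g_{\mathbf a}(w)=\frac1N\sum_{u\in\V}|C(u,w)-C'(\sigma_{\mathbf a}u,\sigma_{\mathbf a}w)|.
\]
None of these objects depends on a sample. With $K_1=200$, let $\mathcal X$ consist of the tuples $x$ such that
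\begin{itemize}
\item[(X1)] $\mu f_{\mathbf a}-\mu_xf_{\mathbf a}\le K_1\gamma\sqrt{\gamma_s}$ for every $s$ and every list of length $k_s$;
\item[(X2)] for every list of length $k_S$, the means of $h_{\mathbf a}$ under $\mu$ and $\mu_x$ are $K_1\gamma$-comparable, and so are those of $g_{\mathbf a}$.
\end{itemize}
Let $\mathcal Y$ consist of the tuples $y$ such that
\begin{itemize}
\item[(Y1)] $\nu_yf_{\mathbf a}-\nu f_{\mathbf a}\le K_1\gamma\sqrt{\gamma_s}$ for every $s$ and every list of length $k_s$;
\item[(Y2)] for all $v,v'\in\V'$, the means of $|C'(v,\cdot)-C'(v',\cdot)|$ under $\nu$ and $\nu_y$ are $K_1\gamma$-comparable.
\end{itemize}
Since $\log^2N\le t\gamma^2$, there are $N^{2k_s}\le\exp(34\cdot2^st\gamma^2)$ lists of length $k_s$. For $s=S$ this is at most $e^{68t\gamma}$. By \eqref{eq:conc}, each of (X1) and (Y1) fails with probability at most
\[
\sum_{s\ge0}\exp\{-(K_1^2/2-34)2^st\gamma^2\}.
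\]
Conditions (X2) and (Y2) fail with probabilities at most $4e^{-32t\gamma}$ and $2N^2e^{-100t\gamma}$. Each of these bounds is at most $e^{-t\gamma^2}/2$, so both sets have the required probability.

\medskip\noindent\emph{Step 2: anchors from the samples.}
Fix $x\in\mathcal X$ and $y\in\mathcal Y$. Let $d$ be the pseudometric of the full list $((x_i,y_i))_{i\le t}$, and put
\[
\rho=\frac1t\sum_{i=1}^td(x_i,y_i)=\frac{2\dH(C[x],C'[y])}{t^2}.
\]
Draw $k_S$ entries of this list independently and uniformly. Let $\mathbf a_s$ consist of the first $k_s$ draws, and write $d_s=d_{\mathbf a_s}$ and $\rho_s=t^{-1}\sum_id_s(x_i,y_i)$. Then $\E\rho_s=\rho$, so $\sum_s\rho_s\le2(S+1)\rho$ with probability at least $1/2$. By \eqref{eq:conc}, the probability that $d_s$ and $d$ fail to be $\gamma_s$-comparable, for some $s$ and some pair of points, is at most $8(S+1)N^{-6}<1/2$. We can therefore fix draws for which
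\begin{equation}\label{eq:anchors}
\sum_{s=0}^S\rho_s\le2(S+1)\rho,\qquad d_s\le2d+\gamma_s,\qquad d\le2d_s+\gamma_s\qquad(0\le s\le S).
\end{equation}
The lists are nested, so $d_{s-1}\le2d_s$ as well. The Lipschitz property gives $\mu_xf_{\mathbf a_s}-\nu_yf_{\mathbf a_s}\le\rho_s$. Hence, by (X1) and (Y1),
\begin{equation}\label{eq:beta}
\beta(\mathbf a_s)\le\rho_s+2K_1\gamma\,2^{-s/2}.
\end{equation}

\medskip\noindent\emph{Step 3: chaining.}
Let $\sigma$, $h$ and $g$ be the objects attached to $\mathbf a_S$. By Birkhoff's theorem, $\mu h$ is the optimal transport cost between $\mu$ and $\nu$ for $d_S$. Kantorovich--Rubinstein duality gives a function $f$, 1-Lipschitz for $d_S$, with $\mu h=\mu f-\nu f$. Since $d_S\le1$, we may take $0\le f\le1$. Define
\[
f_s(\omega)=\min_{\omega'\in\V\cup\V'}\{f(\omega')+4d_s(\omega,\omega')\}.
\]
This function is 4-Lipschitz for $d_s$, takes values in $[0,1]$, and satisfies $f_S=f$. From \eqref{eq:anchors} we get $d_S\le4d_s+3\gamma_s$, and so $f-3\gamma_s\le f_s\le f$. Consequently $f_s-f_{s-1}$ is 12-Lipschitz for $d_s$ and bounded in absolute value by $6\gamma_s$. Writing $f=f_0+\sum_{s=1}^S(f_s-f_{s-1})$ and using \eqref{eq:anchors} and \eqref{eq:beta}, we obtain
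\[
\mu h\le12\sum_{s=0}^S\beta(\mathbf a_s)\lesssim E,\qquad\text{where }E=\gamma+(S+1)\rho.
\]

\medskip\noindent\emph{Step 4: from profiles to edges.}
By (X2), also $\mu_xh\lesssim E$. Since $d\le2d_S+\gamma$, it follows that
\begin{equation}\label{eq:two}
\frac1N\sum_{u\in\V}d(u,\sigma u)\lesssim E,
\qquad
\frac1t\sum_{j=1}^td(x_j,\sigma x_j)\lesssim E.
\end{equation}
As $\sigma$ is a bijection, the triangle inequality gives
\[
g(x_j)\le\frac1N\sum_{u\in\V}|C(u,x_j)-C'(\sigma u,y_j)|+\frac1N\sum_{v\in\V'}|C'(v,y_j)-C'(v,\sigma x_j)|.
\]
The average over $j$ of the first term is $N^{-1}\sum_ud(u,\sigma u)$. By (Y2), the second term is at most
\[
2d(y_j,\sigma x_j)+K_1\gamma\le2d(x_j,y_j)+2d(x_j,\sigma x_j)+K_1\gamma.
\]
Thus \eqref{eq:two} yields $\mu_xg\lesssim E$. A last use of (X2) gives $\delta(C,C')\le\mu g\le2\mu_xg+K_1\gamma\lesssim E$, which proves \eqref{eq:sampling}.
\end{proof}

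\section{Distant graphs with similar fragments: proofs}\label{app:pair}

\subsection{The construction}
Put $r=\lfloor\frac18\log_2N\rfloor$ and $m=\Lambda r^2$. The positive integer $\Lambda$ is an absolute constant, chosen in Lemma~\ref{lem:far}. Vectors, matrices and inner products are over $\F_2$.

\begin{lemma}\label{lem:vectors}
For every $\Lambda$ there is $\kappa\in(0,1)$ such that, for all large $r$, some vectors $a_1,b_1,\ldots,a_m,b_m\in\F_2^r$ satisfy:
\textup{(i)} they are all nonzero, and the $a_i$ are distinct;
\textup{(ii)} for each $w\ne0$, at least $m/4$ indices have $\langle a_i,w\rangle=1$;
\textup{(iii)} $\sum_{i\in I}b_ia_i^{\top}\ne0$ whenever $0<|I|\le\kappa r^2$.
\end{lemma}

\begin{proof}
Choose the vectors independently and uniformly. Properties (i) and (ii) fail with probability at most $3m^22^{-r}+2^re^{-m/8}$, which tends to zero.

For (iii), fix $I$ and let $j=\min\{|I|,\lfloor r/2\rfloor\}$. Each of the first $j$ vectors $a_i$, $i\in I$, lies in the span of its predecessors with conditional probability at most $2^{-r/2}$. The span of $\{a_i:i\in I\}$ therefore has dimension below $j/2$ with probability at most $2^{j-rj/4}$. Given the $a_i$, the $r$ rows of $\sum_{i\in I}b_ia_i^\top$ are independent and uniform on that span. For large $r$, the matrix thus vanishes with probability at most $2^{j-rj/4}+2^{-rj/2}\le2^{-rj/5}$. Summing over $I$ bounds the failure probability by
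\[
\sum_{j\ge1}(m2^{-r/5})^j+(e\Lambda/\kappa)^{\kappa r^2}2^{-r^2/11},
\]
which tends to zero if $\kappa$ is small enough.
\end{proof}

Let $U$ be the bipartite graph with left vertices $(i,v)\in\{1,\ldots,m\}\times\F_2^r$ and right vertices $(w,b)\in\F_2^r\times\F_2^r$, in which
\[
(i,v)\text{ is adjacent to }(w,b)\quad\Longleftrightarrow\quad\langle a_i,w\rangle+\langle v,b\rangle=1.
\]
For large $r$, it has at most $2^{2r+1}$ vertices. Every $r\times r$ matrix $T$ defines an automorphism
\begin{equation}\label{eq:aut}
(i,v)\mapsto(i,v+Ta_i),\qquad(w,b)\mapsto(w+T^\top b,b).
\end{equation}

Put $s=\lfloor N/(2m2^r)\rfloor$, fix an integer $h$ with $1\le h\le s/2$, and let $\eta=h/s$. For $z\in\F_2^m$, give the left vertex $(i,v)$ the multiplicity
\[
n_z(i,v)=s+h(-1)^{z_i+\langle v,b_i\rangle}.
\]
Since $b_i\ne0$, the multiplicities in each class $i$ sum to $2^rs$, whatever $z$ is. Give every right vertex the multiplicity $\lfloor N/(2\cdot4^r)\rfloor$, and then increase that of $(0,0)$ so that the total is $N$. The graph $C_z\in\mathcal G_\V$ is obtained by replacing each vertex of $U$ by that many copies, with copies adjacent exactly when the originals are.

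Label the nodes so that the right nodes, and the set of nodes in each class $i$, do not depend on $z$. We can also arrange that the neighbors of a node in class $i$ depend on $z$ only through $z_i$. The map \eqref{eq:aut} fixes the right vertex $(0,0)$, and it shows that
\begin{equation}\label{eq:iso}
C_z\cong C_{z+\zeta(T)},\qquad\text{where }\zeta(T)_i=b_i^\top Ta_i.
\end{equation}
If $T$ is uniform, any set of at most $\kappa r^2$ coordinates of $\zeta(T)$ is independent and uniform, by Lemma~\ref{lem:vectors}(iii).

\subsection{Edit distance}

\begin{lemma}\label{lem:far}
If $\Lambda$ is a sufficiently large absolute constant and $N$ is large, then some $z$ satisfies $\delta(C_0,C_z)\ge\eta/4000$.
\end{lemma}

\begin{proof}
We first check that, for every $z$, the neighborhoods of two distinct vertices of $U$ differ on a set of total multiplicity at least $\tau N$, where $\tau=1/20$. If at least one of the two is a left vertex, the neighborhoods differ on half of the right vertices, by Lemma~\ref{lem:vectors}(i). If both are right vertices, they differ on half of the left vertices when their $b$-coordinates differ. Otherwise they differ on at least a quarter, by Lemma~\ref{lem:vectors}(ii). Each left multiplicity is at least $s/2$ and $m2^rs=(1/2-o(1))N$, so the claim follows.

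Now take a permutation attaining $\delta=\delta(C_0,C_z)$. It induces a probability law $\pi$ on pairs of vertices of $U$, with marginals $n_0/N$ and $n_z/N$. Define
\[
\phi(p,p')=\sum_{u,u'}\pi(u,u')\,|U(p,u)-U(p',u')|,
\]
so that $\phi$ has mean $\delta$ under $\pi$. By the preceding paragraph and the triangle inequality, the relation $\{\phi<\tau/2\}$ is a partial matching.

Draw $k$ independent pairs from $\pi$, and let $\hat\phi$ be the empirical version of $\phi$. If $k$ is a sufficiently large absolute multiple of $r$, Hoeffding's inequality shows that $\max|\hat\phi-\phi|\le\tau/10$ for some draw. The relation $\mathcal R=\{\hat\phi\le\tau/4\}$ is then a partial matching that contains $\{\phi\le\tau/10\}$. Markov's inequality gives $\pi(\mathcal R^c)\le200\delta$.

Define $n^{\mathcal R}(p')=n_0(p)$ if $(p,p')\in\mathcal R$, and $n^{\mathcal R}(p')=0$ if $p'$ is unmatched. Both $n_z$ and $n^{\mathcal R}$ have total mass at most $N$. Both dominate $N$ times the second marginal of $\pi$ restricted to $\mathcal R$. Hence
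\begin{equation}\label{eq:l1}
\|n_z-n^{\mathcal R}\|_1\le2N\pi(\mathcal R^c)\le400\,\delta N.
\end{equation}

The relation $\mathcal R$ is determined by $k$ pairs of vertices of $U$. It therefore belongs to a family of at most $2^{2k(2r+1)}\le e^{K_2r^2}$ partial matchings. This family does not depend on $z$, and the absolute constant $K_2$ does not depend on $\Lambda$.

Fix a member $\mathcal R$ of the family. On class $i$, the two values of $z_i$ give multiplicity vectors at $\ell^1$ distance $2h2^r$. At least one of them is thus at distance $h2^r$ or more from the restriction of $n^{\mathcal R}$. For uniform $z$, this happens in at least $m/4$ classes, except with probability at most $e^{-m/8}$. Taking $\Lambda>8K_2$, we find one $z$ such that every member of the family satisfies
\[
\|n_z-n^{\mathcal R}\|_1\ge mh2^r/4\ge\eta N/10.
\]
Comparison with \eqref{eq:l1} completes the proof.
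\end{proof}

\subsection{Comparison of the decks}

\begin{lemma}\label{lem:close}
For every $z$, the following hold.
\textup{(a)} If $t\le\kappa r^2$, then $Q_{C_z}=Q_{C_0}$.
\textup{(b)} If $\theta=5\eta\sqrt{t/m}$ is at most one, then $\TV(Q_{C_z},Q_{C_0})\le2^{m+1}\theta^{\kappa r^2}$.
\end{lemma}

\begin{proof}
Let $T$ be uniform. By \eqref{eq:iso}, $Q_{C_z}$ is the average of $Q_{C_{z+\zeta(T)}}$.

(a) For a fixed tuple $x$, the graph $C_{z+\zeta(T)}[x]$ depends on at most $t$ fixed coordinates of $z+\zeta(T)$. Their joint law is uniform, whatever $z$ is.

(b) Retain each node of $C_z$ independently with probability $p=3t/(2N)\le3/4$. Record the number of retained copies of each vertex of $U$. These counts are independent binomial variables, and their law has the form
\[
P_z=P^{\mathrm{right}}\otimes\bigotimes_{i=1}^mP_{i,z_i}.
\]
By Cantelli's inequality, at least $t$ nodes are retained with probability $\omega\ge1/2$, and $\omega$ does not depend on $z$. On that event, choose $t$ retained nodes in random order and output their induced graph. Otherwise output a failure symbol. This operation uses only the counts, and its output conditional on success has law $Q_{C_z}$. Therefore
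\begin{equation}\label{eq:dpi}
\TV(Q_{C_z},Q_{C_0})\le2\,\TV\big(\E_TP_{z+\zeta(T)},\E_TP_{\zeta(T)}\big).
\end{equation}

Let $H^2(P,P')=\sum(\sqrt P-\sqrt{P'})^2$ be the squared Hellinger distance. It is subadditive over products and satisfies $\TV^2\le H^2\le\chi^2$. The likelihood ratio of $\mathrm{Bin}(j,p)$ to $\mathrm{Bin}(j+1,p)$ at $k$ is $(j+1-k)/\{(j+1)(1-p)\}$. Their $\chi^2$ divergence is thus $p/\{(1-p)(j+1)\}$, which is at most $8p/s$ for $j\ge s/2$. Applying the triangle inequality for $H$ over $2h$ such steps gives
\[
\TV(P_{i,0},P_{i,1})^2\le2^r(2h)^2\frac{8p}s\le\frac{24\eta^2t}m\le\theta^2.
\]

Write $P_{i,z_i}=\bar P_i+(-1)^{z_i}\Gamma_i$, where $\bar P_i$ is a probability law and $\|\Gamma_i\|_1\le\theta$. Expand $P_{z+\zeta(T)}$ according to the set $I$ of classes in which $\Gamma_i$ is chosen. Averaging over $T$ removes the term indexed by $I$ unless $\sum_{i\in I}b_ia_i^\top=0$. The term $I=\emptyset$ does not depend on $z$. Every other remaining term has $|I|>\kappa r^2$ and $\ell^1$ norm at most $\theta^{|I|}$. The total variation distance on the right of \eqref{eq:dpi} is therefore at most $2^m\theta^{\kappa r^2}$.
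\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Take $C=C_0$ and $C'=C_z$, with $z$ from Lemma~\ref{lem:far}. If $t\le\kappa r^2$, choose $h=\lfloor s/2\rfloor$ and apply Lemma~\ref{lem:close}(a).

Otherwise choose $h=\lfloor c_1rs/\sqrt t\rfloor$, where $c_1\le\sqrt\kappa/2$ is a small absolute constant. Since $s\ge N^{3/4}$ for large $N$, we have $1\le h\le s/2$ and $\eta\ge c_1r/(2\sqrt t)$. Also $\theta\le5c_1$. For small enough $c_1$, Lemma~\ref{lem:close}(b) bounds the total variation distance by $2^{-r^2}$. The claims follow because $r\asymp\log N$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deck}]
The lower bound follows from Proposition~\ref{prop:pair}. For the upper bound, suppose that $Q_C=Q_{C'}$ and that $\gamma=\log N/\sqrt t\le1$, the other case being trivial. With $\mathcal X$ and $\mathcal Y$ from Proposition~\ref{prop:sampling}, the sets $\{C[x]:x\in\mathcal X\}$ and $\{C'[y]:y\in\mathcal Y\}$ both have probability greater than $1/2$ under the common deck. They intersect, and \eqref{eq:sampling} gives $\delta(C,C')\le K_0\gamma$.
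\end{proof}

\section{Details on estimation}\label{app:estimation}
Since $t\gamma^2\ge\log^2N$, the quantities in \eqref{eq:tuning} satisfy
\begin{equation}\label{eq:params}
2\le q\le t,\qquad Bq\le t,\qquad(B-1)q\le\gamma^2N,\qquad J\binom q2\ge\frac{n_1tq}8,\qquad J\le4N^3.
\end{equation}
For the fourth relation we used $B\ge\gamma^2t/(2q)$. We write $\kl(p\|p')$ for the Kullback--Leibler divergence between Bernoulli laws.

\subsection{The candidate lists}

\begin{lemma}\label{lem:list}
We have $\log|\mathcal L_2|\lesssim Nq$. Moreover, there is $K_3=K_3(\alpha)$ such that, for every $C$, with probability at least $0.9$ some $C_2\in\mathcal L_2$ satisfies $\dH(C,C_2)\le K_3\gamma^2N^2$.
\end{lemma}

\begin{proof}
A member of $\mathcal L_2$ is specified by $(j,e)$, $F$, the vectors $R_u$, the set $Z$ and the pairs meeting $Z$. Hence $|\mathcal L_2|\le Jq^22^{q^2}2^{qN}N^q2^{qN}$, which proves the first claim.

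\medskip\noindent\emph{Assembly.}
Let $C_1\in\mathcal L_1$ be the graph formed from the true tuples. A given pair is covered by each fragment with probability $\varpi=\binom t2/M\ge t^2/(2N^2)$. By Chernoff's bound, the correct votes fail to outnumber the incorrect ones with probability at most
\[
\Big\{1-\varpi\big(1-2\sqrt{\alpha(1-\alpha)}\big)\Big\}^{n_1}\lesssim\frac1{\varpi n_1}\lesssim\gamma^2.
\]
By Markov's inequality, $\dH(C,C_1)\lesssim\gamma^2N^2$ with probability at least $0.95$. We condition on a first batch for which this holds.

\medskip\noindent\emph{Prediction.}
Let $X_j$ be the hidden $q$-tuple of the piece $Y_j$. Each $X_j$ is marginally uniform, although tuples from the same fragment are dependent. Let $\xi$ be the marginal likelihood in the working model. Keeping only the term with $D=C_1$ and the true tuples gives
\[
\xi(Y_1,\ldots,Y_J)\ge N^{-tn_1}N^{-qJ}\prod_{j=1}^Jp_\CER(Y_j;C_1[X_j],\alpha).
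\]
Given the tuples, the entries of the pieces are independent Bernoulli variables, with means $p_{j,e}\in\{\alpha,1-\alpha\}$. The chain rule therefore yields
\begin{align*}
\sum_{j,e}\E\,\kl(p_{j,e}\|\xi_{j,e})
&=\E\log\frac{\prod_jp_\CER(Y_j;C[X_j],\alpha)}{\xi(Y_1,\ldots,Y_J)}\\
&\le(tn_1+qJ)\log N+\kl(\alpha\|1-\alpha)\,J\binom q2\frac{\dH(C,C_1)}M.
\end{align*}
By \eqref{eq:params} and $\log N\le\gamma^2q$, the right side is $\lesssim\gamma^2J\binom q2$. Some fixed $(j,e)$ thus has $\E\,\kl(p_{j,e}\|\xi_{j,e})\lesssim\gamma^2$.

Whenever $\mathbf 1\{\xi_{j,e}\ge1/2\}$ differs from the entry $e$ of $C[X_j]$, this divergence is at least $\kl(\alpha\|1/2)>0$. The probability of such an error is therefore $\lesssim\gamma^2$. By Markov's inequality, with probability at least $0.95$, its conditional probability given $(X_i,Y_i)_{i<j}$ is also $\lesssim\gamma^2$. We fix such a past.

\medskip\noindent\emph{Compression.}
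Given the past, $X_j$ is a uniform tuple of distinct nodes from a set $\V_j$. This set omits only the nodes of the earlier pieces of the same fragment, so $|\V\setminus\V_j|\le\gamma^2N$.

The arguments of $\psi_{j,e}$ can be generated as follows. First draw the $q-2$ nodes outside $e$, forming an ordered set $Z$, and draw their noisy graph $F$. For every $u\in\V_j\setminus Z$, draw an independent noisy copy $R_u$ of its adjacency vector to $Z$. Finally, draw a uniform ordered pair $(u,w)$ of distinct nodes in $\V_j\setminus Z$. The conditional error probability equals $\Pr\{\psi_{j,e}(F,R_u,R_w)\ne C(u,w)\}$.

By averaging, there are values of $Z$, $F$ and $(R_u)$ for which the fraction of ordered pairs in error is $\lesssim\gamma^2$. Choose the remaining vectors $R_u$ arbitrarily. Define $C_2$ by \eqref{eq:list} outside $Z$, and let it agree with $C$ on all pairs meeting $Z$. At most $\gamma^2N^2$ pairs meet $\V\setminus\V_j$. Hence $C_2\in\mathcal L_2$ and $\dH(C,C_2)\lesssim\gamma^2N^2$.
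\end{proof}

\subsection{Selection and the minimax bounds}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Condition on first and second batches for which Lemma~\ref{lem:list} provides $C_2$. Let $D'$ be a rival of $C_2$, and let $\mathcal S$ and $\mathcal S'$ be the sets attached to $C_2$ and $D'$. Since $\log(e/\gamma)\le1/\gamma$, Proposition~\ref{prop:sampling} gives
\begin{equation}\label{eq:gap}
\dH(F,F')\ge(K_*/K_0-1)\gamma^2t^2\qquad\text{for all }F\in\mathcal S,\ F'\in\mathcal S'.
\end{equation}
Let $G$ be a fragment of the third batch, with hidden tuple $X$. We show that $G$ votes for $C_2$ with probability at least $1-3e^{-t\gamma^2}$.

First, $C_2[X]\in\mathcal S$ except with probability $e^{-t\gamma^2}$.

Second, let $W=\dH(C[X],C_2[X])/\binom t2$ and $k=\lfloor t/2\rfloor$. Let $W'$ count the pairs $\{X_{2i-1},X_{2i}\}$, $i\le k$, on which $C$ and $C_2$ differ. Since $t\le N/2$, each of these pairs is counted with probability at most $8K_3\gamma^2$, conditionally on the earlier ones. The variable $kW$ is the average of $W'$ over all reorderings of $X$. Jensen's inequality gives
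\[
\E e^{kW}\le\E e^{W'}\le\exp(16K_3\gamma^2k).
\]
As $t\le3k$, it follows that $\dH(C[X],C_2[X])\le K_4\gamma^2t^2$ except with probability $e^{-t\gamma^2}$, where $K_4=8K_3+2$.

Third, fix a tuple $X$ with these two properties and a graph $F'\in\mathcal S'$. Put $\ell=\dH(C_2[X],F')$. If $K_*$ is large, \eqref{eq:gap} implies $\ell\ge4K_4\gamma^2t^2$. The difference $\dH(G,F')-\dH(G,C_2[X])$ is a sum of $\ell$ independent signs, with mean at least
\[
(1-2\alpha)(\ell-2K_4\gamma^2t^2)\ge(1-2\alpha)\ell/2.
\]
By Hoeffding's inequality, it is nonpositive with probability at most $\exp\{-(1-2\alpha)^2\ell/8\}$. There are at most $N^t\le e^{\gamma^2t^2}$ choices of $F'$. For $K_*$ large in terms of $\alpha$, a union bound shows that $G$ is strictly closer to $C_2[X]$ than to all of $\mathcal S'$, except with probability $e^{-t\gamma^2}$. This proves the claim about $G$.

The votes are independent and $t\gamma^2\ge\log^2N$. Hence $C_2$ receives at most half of them with probability at most
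\[
2^{n_3}(3e^{-t\gamma^2})^{n_3/2}\le e^{-n_3t\gamma^2/4}.
\]
By Lemma~\ref{lem:list}, $\log|\mathcal L_2|\lesssim\gamma^{-2}N\log N$. If $n_3$ is at least a large constant multiple of $\gamma^{-4}N\log N/t$, then $C_2$ defeats all its rivals with probability at least $0.95$. On that event a winner exists, and no rival of $C_2$ is a winner. With overall probability at least $0.85$, we conclude that
\[
\delta(\hat C,C)\le K_*\gamma+2K_3\gamma^2\le(K_*+2K_3)\gamma.
\]
Take $\gamma=\eps/(K_*+2K_3)$. Since $n_1+n_2\le6\gamma^{-4}N^2/t^2$, the requirements on $\gamma$ and $n_3$ follow from the hypotheses when $K$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Take $C,C'$ from Proposition~\ref{prop:pair}. Adding noise does not increase total variation, so the two laws of the data are within $n\,\TV(Q_C,Q_{C'})$ of each other. After decreasing $c$, this is at most $1/4$ under the assumptions of (a) or (b). An estimator with error below $\delta(C,C')/2$ with probability at least $3/4$ under both graphs would force a total variation distance of at least $1/2$. This proves (a) and (b).

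For (c), let $C$ be uniform on $\mathcal G_\V$. Condition on the sampled tuples and on any randomization of the estimator, all of which are independent of $C$. If $c$ is small, then $n\binom t2\le M/10$, so the estimator takes at most $2^{M/10}$ values. For large $N$, the number of graphs within distance $1/10$ of a given one is at most
\[
N!\sum_{j\le0.11M}\binom Mj\le N!\,2^{M/2}.
\]
The probability that $\delta(\hat C,C)\le1/10$ is therefore at most $N!\,2^{-2M/5}$, which tends to zero.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
The lower bounds are those of Theorem~\ref{thm:lower}. For the upper bound in (a), put $\eps=K\log N/\sqrt t$. There is nothing to prove if $\eps>1$. Otherwise the sample size required by Theorem~\ref{thm:upper} is at most $(N^2+Nt\log N)/\log^4N\le N^2$. For (b), take $K'=(K/\eps)^2$ and note that $N\log N/t\le N^2/t^2$ when $t\le N/\log N$.
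\end{proof}

\end{document}
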